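# ON TUBE AVERAGES OF GAUSSIAN MEASURES: NUMERICAL DIFFERENTIATION AND THE FAILURE OF THE DENSITY THEOREM ON WIENER SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data with bounded noise confine an unknown function to a tube, and a Gaussian measure suggests estimating any quantity by its average over that tube. We ask whether these averages converge as the tube shrinks. For kernels whose native space is a Sobolev space on a bounded Lipschitz domain, they recover the derivatives of almost every sample path. Our main result is that the underlying principle is nevertheless false: Lebesgue's density theorem fails, in the uniform norm, for the Wiener measure and for the measures of all these kernels. An explicit closed set of measure arbitrarily close to one has density zero almost everywhere. The density theorem also fails for every centered Gaussian measure on a separable Banach space whose small ball function has finite positive order. On a Hilbert space it holds in measure if and only if the number of covariance eigenvalues in $[\lambda,2\lambda]$ is bounded in $\lambda$.

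## 1. Introduction

Numerical differentiation seeks the derivatives of a function from inexact values. Ling and Ye [10] approach it through the kernel-based probability measure $\mathbb P_K$, the centered Gaussian measure with covariance kernel $K$. Their convergence argument rests on one principle: the set of paths that fit the data shrinks to the unknown function $f$, so averages over this set should tend to their value at $f$. For exact data on a fixed dense sequence of points, the martingale convergence theorem confirms this for every integrable functional and almost every $f$.

When the noise is only known to be bounded by $\delta$, the paths that fit form a tube. The probability of this tube is used in [10, Section 4] to select kernels. Tubes overlap, so no martingale is available. The simplest admissible case, where the data cover the domain and happen to be exact, is already a classical question.

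> *Let $\mu$ be a Gaussian measure on a Banach space, and let $B(f,\delta)$ be the closed ball of radius $\delta$ about $f$. Does the $\mu$-average of an integrable functional $\Phi$ over $B(f,\delta)$ tend to $\Phi(f)$ as $\delta\to0$, for almost every $f$?*

The assertion for indicator functions is the *density theorem*. Preiss [11] constructed a Gaussian measure on a Hilbert space for which it fails, and Preiss, Riss and Tišer [12] gave examples where the failure is uniform in $f$. In the other direction, Preiss and Tišer [13] proved convergence in measure when the covariance eigenvalues satisfy $\lambda_{i+1}\le q\lambda_i$ with $q<1$. Tišer [14] proved convergence almost everywhere for $\Phi\in L^p$, $p>1$, when $\lambda_{i+1}\le i^{-\gamma}\lambda_i$ with $\gamma>5/2$. The question also arises in nearest neighbor classification of curves [4]. The results of [11–14] concern Hilbert norms. To our knowledge, the case of the Wiener measure on $C[0,1]$ has remained undecided.

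We begin in Section 2 with a simple example of the mechanism: a point drawn from a ball about a typical point has less variance than a typical point. In Section 3 we quantify this loss for an arbitrary norm. We deduce that the density theorem fails whenever $-\log\mu(B(0,\delta))$ has finite positive order in $1/\delta$ (Theorem 3.4), and we characterize its validity in measure on Hilbert spaces (Theorem 3.5).

In Section 4 we treat the Wiener measure and Sobolev kernels in the uniform norm. We exhibit a set of density zero almost everywhere (Theorem 4.1), defined by the statistic $\mathbf f^T\mathsf A_X^{-1}\mathbf f$ used in [10]. We then show that derivatives are still recovered by tube averages (Theorem 4.2).

## 2. Balls with Random Centers

Let $f$ be a standard normal variable, and draw $\omega$ from the standard normal law conditioned on $[f-\delta,f+\delta]$. For small $\delta$, the conditional mean is about $(1-\delta^2/3)f$ and the conditional variance is about $\delta^2/3$. Hence $\mathrm E\,\omega^2\approx1-\delta^2/3$. If a fixed loss occurs in each of $n$ directions, the sum of the squared coordinates drops by order $n$, while its natural fluctuation has order $\sqrt n$. Most of the ball then consists of atypical points. An inward bias in high dimensions also drives the examples in [11, 12]. Our task is to find it for a given measure and norm, with no product structure.

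Let $\mu$ be a centered Gaussian measure on a separable Banach space $(\mathcal B,\|\cdot\|)$. We replace $\mathcal B$ by the support of $\mu$ and assume $\mathcal B\ne\{0\}$. The Cameron–Martin space is $(H,|\cdot|)$, and $\hat h$ is the measurable linear functional associated with $h\in H$. Write $\mu_f^\delta$ for $\mu$ conditioned on $B(f,\delta)$, and $\mathrm E_f^\delta$ for its expectation. Put

$$\ell_\delta(f):=-\log\mu(B(f,\delta)),\qquad \phi(\delta):=\ell_\delta(0),\qquad \Psi(\delta):=\int\ell_\delta\,d\mu .$$

The function $\phi$ is the *small ball function*. The symbols $\mathrm P^\delta$ and $\mathrm E^\delta$ refer to the pair $(f,\omega)$ obtained by drawing $f\sim\mu$ and then $\omega\sim\mu_f^\delta$. We omit $\delta$ when it is fixed. The density theorem *holds in measure* if $\mu_f^\delta(M)\to1_M(f)$ in $\mu$-measure for every Borel set $M$.

We use the following standard facts [3, 7].

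- **(G1)** Gaussian measures are log-concave. Thus $\ell_\delta(f)$ is jointly convex in $(f,\delta)$. Being locally bounded, it is continuous.
- **(G2)** For $h\in H$, we have $\int_{A+h}F\,d\mu=\int_AF(\omega+h)e^{-\hat h(\omega)-|h|^2/2}d\mu(\omega)$. In particular, $\ell_\delta(h)\le\phi(\delta)+|h|^2/2$.
- **(G3)** If $g$ is Borel and $|g(f+h)-g(f)|\le L|h|$ for all $f\in\mathcal B$ and $h\in H$, then $\int e^{t(g-\int g\,d\mu)}d\mu\le e^{L^2t^2/2}$. Also $\int\hat hg\,d\mu=\int\langle\nabla g,h\rangle d\mu$ and $\int|\nabla g|^2d\mu=\sum_kk\|g_k\|_{L^2}^2$, where $g_k$ is the component of $g$ in the $k$th Wiener chaos.
- **(G4)** The same exponential bound, and hence the variance bound $L^2$, holds for $L$-Lipschitz functions on $\mathbb R^n$ under any law with a log-concave density relative to the standard Gaussian.
- **(G5)** If $A$ is closed and $\mu(A)=e^{-s}$, then $A+\{h\in H:|h|\le\sqrt{2s}+t\}$ has measure at least $1-e^{-t^2/2}$ for $t\ge0$.

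The next lemma is a crude form of estimates of Dereich [5] and Dereich and Lifshits [6].

**LEMMA 2.1.** *For $s\ge0$ we have $\mu\{\ell_\delta>3\phi(\delta/2)+s\}\le e^{-s/2}$. Moreover,*

$$\phi(\delta/\sqrt2)\le\Psi(\delta)\le\|\ell_\delta\|_{L^2(\mu)}\le3\phi(\delta/2)+3 .$$

*Proof.* By (G5), outside a set of measure $e^{-s/2}$ there is $h\in H$ with $\|f-h\|\le\delta/2$ and $|h|\le\sqrt{2\phi(\delta/2)}+\sqrt s$. Then (G2) gives $\ell_\delta(f)\le\ell_{\delta/2}(h)\le3\phi(\delta/2)+s$. Integration gives the upper bound. The lower bound is Jensen's inequality, since $\int e^{-\ell_\delta}d\mu=\mu(B(0,\delta/\sqrt2))$. □

## 3. Tube Averages of Gaussian Measures

### 3.1. The Loss of Variance

If $\mu(A)=e^{-\ell}$, Jensen's inequality gives

$$\frac1{\mu(A)}\int_AZ\,d\mu\le\ell+\log\int e^Zd\mu .\tag{3.1}$$

Taking $Z=\hat h$ shows that the average of $\hat h$ over $A$ equals $\langle m,h\rangle$ for some $m\in H$. This $m$ is the barycenter of $A$, and the choice $h=m$ gives

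$$|m|^2\le2\ell .\tag{3.2}$$

Fix $\delta$ and let $m(f)$ be the barycenter of $B(f,\delta)$. Define bounded operators on $H$ by

$$\langle\Sigma(f)h,k\rangle:=\operatorname{Cov}_{\mu_f}(\hat h,\hat k),\qquad T(f):=I-\Sigma(f).$$

By (G2),

$$\ell(f+h)=\ell(f)+\tfrac12|h|^2-\log\mathrm E_fe^{-\hat h}.$$

Differentiating along $H$, and using the convexity of $\ell$, we obtain

$$\nabla\ell=m,\qquad\nabla m=T,\qquad0\le T\le I .\tag{3.3}$$

For a subspace $V\subset H$ with orthonormal basis $h_1,\dots,h_n$, put

$$q_V:=\sum_{i=1}^n\hat h_i^2,\qquad N:=\sum_{i=1}^n\mathrm E\langle T(f)h_i,h_i\rangle,\qquad\Delta:=n-\mathrm E\,q_V(\omega).$$

The number $N$ measures how many directions of $V$ are resolved by the tube, and $\Delta$ is the loss of variance.

**THEOREM 3.1.** *We always have $\Delta\ge0$. If $N>0$, then*

$$\Delta\ge\frac N{2e}\exp\Big(-\frac{4\Psi(\delta)}N\Big).\tag{3.4}$$

*Proof.* Let $m_i(f):=\langle m(f),h_i\rangle$. Splitting the conditional second moment into variance and squared mean gives

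$$1-\mathrm E\,\hat h_i(\omega)^2=\mathrm E\langle Th_i,h_i\rangle-\mathrm E\,m_i^2 .\tag{3.5}$$

The function $m_i$ is odd and has gradient $Th_i$, so (G3) gives $\mathrm E\,m_i^2\le\mathrm E|Th_i|^2$. Therefore

$$\Delta\ge\sum_{i=1}^n\mathrm E\langle(T-T^2)h_i,h_i\rangle\ge0 .\tag{3.6}$$

It remains to show that $T$ is not close to a projection. Let $\Lambda>0$ and $\varepsilon:=e^{-1-\Lambda}$. Let $\Pi(f)$ be the spectral projection of $\Sigma(f)$ for $[0,\varepsilon)$. Given orthonormal vectors $k_1,\dots,k_r$ in its range, apply (3.1) to $B(f,\delta)$ and

$$Z=-\frac1{2\varepsilon}\sum_{i=1}^r\big(\hat k_i-\langle m(f),k_i\rangle\big)^2 .$$

Here $\mathrm E_fZ\ge-r/2$ and $\int e^Zd\mu\le\varepsilon^{r/2}$. Hence $\operatorname{rank}\Pi(f)\le2\ell(f)/\Lambda$.

The spectral theorem gives $T-T^2=T\Sigma\ge\varepsilon(T-\Pi)$. So (3.6) yields $\Delta\ge\varepsilon(N-2\Psi/\Lambda)$. Choose $\Lambda=4\Psi/N$. □

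To turn a loss in the mean into a statement about sets, we need concentration for $\omega$.

**LEMMA 3.2.** *If $F$ is a $1$-Lipschitz function of $(\hat h_1,\dots,\hat h_n)$, then*

$$\mathrm P\{F(\omega)\ge\mathrm EF(\omega)+t\}\le e^{-t^2/10},\qquad t\ge0 .$$

*Proof.* Under $\mu$, write $\omega=\sum z_ih_i+\omega^\perp$, with $z$ standard Gaussian and independent of $\omega^\perp$. Under $\mu_f$, the density of $z$ relative to the standard Gaussian is proportional to the probability that $\omega^\perp\in B(f,\delta)-\sum z_ih_i$. This is log-concave in $z$. Thus (G4) gives $\mathrm E_fe^{t(F-g(f))}\le e^{t^2/2}$, where $g(f):=\mathrm E_fF$.

By (G2),

$$g(f+th)=\frac{\mathrm E_f\big[F(\omega+th)e^{-t\hat h(\omega)}\big]}{\mathrm E_fe^{-t\hat h(\omega)}} .$$

Replacing $F(\omega+th)$ by $F(\omega)$ changes this by at most $|t||h|$. The resulting quotient has derivative $-\operatorname{Cov}_{\mu_f}(F,\hat h)$ at $t=0$, of modulus at most $|h|$ by (G4) and (3.3). This holds for every $f$, so $g$ is $2$-Lipschitz along $H$. Now (G3) gives $\mathrm Ee^{t(F-\mathrm EF)}\le e^{5t^2/2}$, and Markov's inequality finishes the proof. □

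We say that the density theorem *fails strongly* if, for every $\varepsilon>0$, there are a compact set $M$ with $\mu(M)>1-\varepsilon$ and radii $\delta_k\to0$ such that $\mu_f^{\delta_k}(M)\to0$ for almost every $f$. This rules out both convergence almost everywhere and convergence in measure.

**COROLLARY 3.3.** *If there are radii $\delta_k$ and subspaces $V_k$ with $R_k:=\Delta_k/\sqrt{n_k}\to\infty$, then the density theorem fails strongly.*

*Proof.* Let $A_k:=\{\sqrt{q_{V_k}}\ge\sqrt{n_k}-R_k/4\}$. We have

$$\mathrm E^{\delta_k}\sqrt{q_{V_k}(\omega)}\le\sqrt{n_k-\Delta_k}\le\sqrt{n_k}-R_k/2 .$$

Lemma 3.2 and the Chernoff bound for the chi-square distribution give

$$\mathrm P^{\delta_k}\{\omega\in A_k\}\le e^{-R_k^2/160},\qquad\mu(A_k^c)\le e^{-R_k^2/16}.$$

These bounds force $\delta_k\to0$. Indeed, along a subsequence with $\delta_k\ge\delta_0>0$ we would have $\mu_f^{\delta_k}(A_k^c)\le\mu(A_k^c)/\mu(B(f,\delta_0))\to0$ for every $f$, contradicting the first bound.

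Pass to a subsequence with $\sum e^{-R_k^2/160}<\varepsilon$, and choose a compact $M\subset\bigcap A_k$ with $\mu(M)>1-\varepsilon$. Then $\sum_k\mu_f^{\delta_k}(M)$ is integrable, so its terms tend to zero almost everywhere. □

### 3.2. Arbitrary Norms

Write $P_Vf:=\sum\hat h_i(f)h_i$. We use a theorem of Li and Linde [8]; see also [9, Section 3]. If $\phi(\delta)=O(\delta^{-\gamma})$ for some $\gamma>0$, then for every $n\ge2$ there is $V\subset H$ with $\dim V\le n$ and

$$\Big(\int\|f-P_Vf\|^2d\mu\Big)^{1/2}\le Cn^{-1/\gamma}\log n .\tag{3.7}$$

(The usual statement concerns tails of Gaussian series. Projecting onto the span of the first $n$ terms can only decrease the covariance of the tail.)

**THEOREM 3.4.** *Let $\mu$ be a centered Gaussian measure on a separable Banach space. If*

$$0<a:=\limsup_{\delta\to0}\frac{\log\phi(\delta)}{\log(1/\delta)}<\infty,$$

*then the density theorem fails strongly.*

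*Proof.* Put $\kappa:=0.9\sqrt2>1$ and $w(r):=r^{3a/4}\phi(r)$. The function $w$ is unbounded as $r\to0$. Since $\phi$ is monotone, $w$ is also unbounded along $r=\kappa^{-i}$. So there are arbitrarily small $r$ with $w(r)\ge\max\{1,w(\kappa r)\}$. For such $r$ and $\delta:=\sqrt2\,r$, Lemma 2.1 gives

$$\Psi(\delta)\ge\delta^{-3a/4},\qquad\phi(0.9\delta)\le\kappa^{-3a/4}\Psi(\delta).\tag{3.8}$$

Apply (3.7) with $\gamma=9a/8$. For small $\delta$ we get a space $V$ of dimension $n\le\delta^{-5a/4}$ such that $f^\perp:=f-P_Vf$ satisfies $(\mathrm E\|f^\perp\|^2)^{1/2}\le\delta^{1.1}$. Integration by parts, (3.3) and convexity give

$$N=\mathrm E\langle m(f),P_Vf\rangle\ge\Psi(\delta)-\mathrm E\,\ell_\delta(f^\perp).\tag{3.9}$$

If $\|f^\perp\|\le\delta/10$, then $\ell_\delta(f^\perp)\le\phi(0.9\delta)$. By Gaussian concentration, the opposite event has probability at most $C\exp(-c\delta^{-0.2})$. Since $P_Vf$ is centered and independent of $f^\perp$, Jensen's inequality gives $\mathrm E\,\ell_\delta(f^\perp)^2\le\mathrm E\,\ell_\delta(f)^2$. By Lemma 2.1 this is at most a power of $1/\delta$. The Cauchy–Schwarz inequality therefore gives

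$$\mathrm E\,\ell_\delta(f^\perp)\le\phi(0.9\delta)+o(1).$$

By (3.8) and (3.9), $N\ge c\Psi(\delta)$. Theorem 3.1 then gives $\Delta\ge c'\Psi(\delta)$, so $\Delta/\sqrt n\ge c'\delta^{-a/8}\to\infty$. Apply Corollary 3.3. □

### 3.3. Hilbert Norms

For Hilbert norms the barycenter can be computed, and this leads to a necessary and sufficient condition.

**THEOREM 3.5.** *Let $\mathcal B$ be a Hilbert space, let $\lambda_1\ge\lambda_2\ge\cdots>0$ be the covariance eigenvalues of $\mu$, and put*

$$L:=\sup_{\lambda>0}\#\{i:\lambda\le\lambda_i\le2\lambda\}.$$

*If $L=\infty$, the density theorem fails strongly. If $L<\infty$, it holds in measure.*

*Proof.* Let $h_i$ be the eigenvectors, normalized in $H$, and write $f_i:=\hat h_i(f)$ and $\omega_i:=\hat h_i(\omega)$. Define

$$U:=\delta^2-\|\omega-f\|^2,\qquad\theta_i(f):=\mathrm E_fe^{-U/(2\lambda_i)},\qquad\rho_i:=\theta_i(1-\theta_i).$$

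*Step 1: the loss in one coordinate.* Given the other coordinates, the ball imposes $|\omega_i-f_i|\le R$ for some $R$, and then $U=\lambda_i(R^2-(\omega_i-f_i)^2)$. We have

$$\int_{y-R}^{y+R}ze^{-z^2/2}dz=y\int_{y-R}^{y+R}e^{-(R^2-(z-y)^2)/2}e^{-z^2/2}dz,$$

because both sides equal $2e^{-(y^2+R^2)/2}\sinh(yR)$. Hence $m_i=f_i\theta_i$. Integration by parts and (3.5) give

$$t_i:=\mathrm E\langle Th_i,h_i\rangle=\mathrm E[f_i^2\theta_i],\qquad\Delta_i:=1-\mathrm E\,\omega_i^2=\mathrm E[f_i^2\rho_i].$$

Since $\theta_i$ is even in each coordinate, the first chaos component of $m_i$ is $t_if_i$. By (G3),

$$2\,\mathrm E\,m_i^2\le\mathrm E|Th_i|^2+t_i^2\le t_i+t_i^2 .$$

So $\Delta_i\ge t_i(1-t_i)/2$.

Suppose that $\varepsilon\le\mathrm E\theta_i\le1-\varepsilon$. As $\mu\{|f_i|<\varepsilon/2\}\le\varepsilon/2$, both $t_i$ and $1-t_i=\mathrm E[f_i^2(1-\theta_i)]$ are at least $\varepsilon^3/8$. Thus, for a constant $c_\varepsilon>0$ depending only on $\varepsilon$,

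$$\varepsilon\le\mathrm E\theta_i\le1-\varepsilon\quad\Longrightarrow\quad\Delta_i\ge c_\varepsilon .\tag{3.10}$$

*Step 2: the case $L=\infty$.* Choose $\lambda$ such that $[\lambda,2\lambda]$ contains a large number $n$ of eigenvalues. The quantity $\mathrm E^\delta e^{-U/(2\lambda)}$ is continuous in $\delta$. It tends to $1$ as $\delta\to0$ and to $0$ as $\delta\to\infty$. Choose $\delta$ for which it equals $1/2$.

By monotonicity and Jensen's inequality, $1/2\le\mathrm E\theta_i\le2^{-1/2}$ for these $n$ indices. By (3.10), the span of their eigenvectors has $\Delta\ge cn$. Corollary 3.3 applies.

*Step 3: tightness when $L<\infty$.* For fixed $f$, consider

$$\psi(u):=-\log\mu_f\{U\ge u\}=\ell_{\sqrt{\delta^2-u}}(f)-\ell_\delta(f),\qquad0\le u<\delta^2 .$$

By (G1), $\psi$ is convex and continuous, and it increases from $0$ to $\infty$. Define $u_f$ by $\psi(u_f)=1$. Convexity gives $\mu_f\{U<u\}\le u/u_f$ for all $u\ge0$, and $\mathrm E_fU\le2u_f$. Consequently,

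$$\theta_i\le2\lambda_i/u_f,\qquad1-\theta_i\le u_f/\lambda_i,\qquad\sum_i\rho_i\le CL .\tag{3.11}$$

We claim that $Y:=\sum_if_i^2\rho_i$ is bounded in probability, uniformly in $\delta$. Fix $\varepsilon<1/4$. The numbers $\mathrm E\theta_i$ decrease in $i$, and we split the indices into three possibly empty groups.

- If $\varepsilon\le\mathrm E\theta_i\le1-\varepsilon$, then $c_\varepsilon\le\Delta_i\le(3\,\mathrm E\rho_i)^{1/2}$. By (3.11) there are at most $C_\varepsilon L$ such indices.
- Let $i_0$ be the first index with $\mathrm E\theta_{i_0}<\varepsilon$. With probability at least $1-2\varepsilon$ we have $\theta_{i_0}\le1/2$. Then $u_f\ge\lambda_{i_0}/2$, and $\rho_i\le4\lambda_i/\lambda_{i_0}$ for $i\ge i_0$.
- By (3.11), only finitely many indices have $\mathrm E\theta_i>1-\varepsilon$. Let $i_1$ be the last. With probability at least $1-2\varepsilon$ we have $\theta_{i_1}\ge1/2$. Then $u_f\le4\lambda_{i_1}$, and $\rho_i\le4\lambda_{i_1}/\lambda_i$ for $i\le i_1$.

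Thus, with probability at least $1-4\varepsilon$, we have $Y\le\sum a_if_i^2$ for nonrandom $a_i\ge0$ with $\sum a_i\le C_\varepsilon'L$. Markov's inequality proves the claim.

*Step 4: conclusion when $L<\infty$.* Put $Z:=\ell(f)-\ell(\omega)$. By convexity,

$$\ell\Big(f-\sum_{i\le n}(f_i-m_i)h_i\Big)\ge\ell(f)-\sum_{i\le n}m_i(f_i-m_i)\ge\ell(f)-Y .$$

The argument on the left tends to $m(f)$ in $\mathcal B$. Jensen's inequality gives $\mathrm E_f\ell(\omega)\ge\ell(m(f))$, so $\mathrm E_fZ\le Y$.

By Fubini's theorem, $\mathrm E[1_A(\omega)e^{-Z}]=\mu(A)$ for every Borel set $A$. In particular $\mathrm Ee^{-Z}=1$. Since $\mathrm E_fZ_+\le Y+\mathrm E_fe^{-Z}$, the variable $Z_+$ is bounded in probability, uniformly in $\delta$. Moreover,

$$\mathrm P\{\omega\in A\}\le\mathrm P\{Z>t\}+e^t\mu(A).$$

Hence $\mathrm P^\delta\{\omega\in A\}\to0$ as $\mu(A)\to0$, uniformly in $\delta$.

Given a Borel set $M$, choose compact sets $M_1\subset M$ and $M_0\subset M^c$ such that $A:=(M_0\cup M_1)^c$ has small measure. For $\delta<\operatorname{dist}(M_0,M_1)$,

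$$\int|\mu_f^\delta(M)-1_M(f)|\,d\mu(f)\le\mu(A)+\mathrm P^\delta\{\omega\in A\}.$$

The right side can be made arbitrarily small. □

## 4. Kernel-based Probability Measures

Let $\Omega\subset\mathbb R^d$ be the closure of a bounded Lipschitz domain. We call $K$ a *Sobolev kernel* if its native space is $H^\tau(\Omega)$ with an equivalent norm, where $\nu:=\tau-d/2>0$. Matérn kernels are examples. We regard $\mathbb P_K$ as a measure on $C(\Omega)$ with the uniform norm. Its Cameron–Martin space is the native space, and its paths have continuous derivatives of all orders below $\nu$.

For $j\ge1$, let $X_j\subset\Omega$ consist of $n_j\ge c2^{jd}$ points at mutual distances at least $c2^{-j}$, with $c>0$ fixed. With $\mathsf A_{X_j}:=K(X_j,X_j)$, put

$$q_j(\omega):=\omega(X_j)^T\mathsf A_{X_j}^{-1}\omega(X_j).$$

This is $q_V$ for $V=\operatorname{span}\{K(\cdot,x):x\in X_j\}$. For the Wiener measure we take $K(x,y)=\min\{x,y\}$, $d=1$, $\nu=1/2$ and $X_j=\{i2^{-j}:1\le i\le2^j\}$.

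In both cases, for $0<\delta\le1$,

$$\phi(\delta)\le C\delta^{-d/\nu},\qquad q_j(u)\le C_12^{2\nu j}n_j\|u\|_\infty^2 .\tag{4.1}$$

For the first bound, the unit ball of $H$ has $\varepsilon$-entropy $O(\varepsilon^{-d/\tau})$ in the uniform norm [2], and entropy $O(\varepsilon^{-2\gamma/(2+\gamma)})$ implies $\phi(\delta)=O(\delta^{-\gamma})$ [8]. For the second, $q_j(u)$ is the least squared native norm of an interpolant to $u$ on $X_j$. Interpolating by disjoint smooth bumps of width comparable to $2^{-j}$ gives the bound.

**THEOREM 4.1.** *Let $\mu$ be the Wiener measure, or $\mathbb P_K$ for a Sobolev kernel, with the uniform norm. There is $\eta>0$ such that the closed sets*

$$M_J:=\{\omega:q_j(\omega)\ge(1-\eta)n_j\ \text{ for all }j\ge J\}$$

*satisfy $\mu(M_J)\to1$ as $J\to\infty$, and yet, for every $J$,*

$$\lim_{\delta\to0}\frac{\mu(M_J\cap B(f,\delta))}{\mu(B(f,\delta))}=0\qquad\text{for $\mu$-almost every }f .$$

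*Moreover, the quadratic functional $\Phi:=\sum_jn_j^{-3/4}(n_j-q_j)$ belongs to $L^p(\mu)$ for all $p<\infty$, and $\mathrm E_f^\delta\Phi\to+\infty$ as $\delta\to0$ for almost every $f$.*

*Proof.* Under $\mu$, the variable $q_j$ is chi-square with $n_j\asymp2^{jd}$ degrees of freedom. So $\|q_j-n_j\|_{L^p}\le C_p\sqrt{n_j}$, which gives $\mu(M_J)\to1$ and $\Phi\in L^p$.

We first reduce to the radii $\delta_k:=k^{-\nu/d}$. By (4.1), Lemma 2.1 with $s=k$, and the Borel–Cantelli lemma, $\ell_{\delta_{k+1}/2}(f)=O(k)$ for almost every $f$. Convexity in the radius gives

$$\ell_{\delta_{k+1}}(f)-\ell_{\delta_k}(f)\le\frac{\delta_k-\delta_{k+1}}{\delta_{k+1}/2}\,\ell_{\delta_{k+1}/2}(f)=O(1).$$

Hence, for almost every $f$, there is $C_f<\infty$ with

$$\mu_f^\delta\le C_f\,\mu_f^{\delta_k}\qquad\text{whenever }\delta_{k+1}\le\delta\le\delta_k .\tag{4.2}$$

For large $k$, let $j=j(k)$ be the largest index with $C_12^{2\nu j}\delta_k^2\le1/2$. Then $n_j\asymp k$ and $\Psi(\delta_k)\le Cn_j$. A variance is at most the second moment about any point, so (4.1) gives

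$$N\ge n_j-\mathrm E^{\delta_k}q_j(\omega-f)\ge n_j/2 .$$

By Theorem 3.1, $\Delta\ge2\eta n_j$ for some $\eta>0$ independent of $k$. Put $A_k:=\{q_{j(k)}\ge(1-\eta)n_{j(k)}\}$. Lemma 3.2, applied to $\sqrt{q_j}$, gives

$$\int\mu_f^{\delta_k}(A_k)\,d\mu(f)\le e^{-ck}.$$

Thus $\mu_f^{\delta_k}(A_k)\to0$ almost everywhere. Since $M_J\subset A_k$ for large $k$, (4.2) proves the first assertion.

Write $\Phi=\Phi_1-\Phi_2$, where $\Phi_1$ and $\Phi_2$ sum the positive and negative parts of the terms. For $\delta_{k+1}\le\delta\le\delta_k$ and large $k$,

$$\mathrm E_f^\delta\Phi_1\ge\eta\,n_{j(k)}^{1/4}\,\mu_f^\delta(A_k^c)\ge ck^{1/4}.$$

For every $j$ and $\delta$, Theorem 3.1 gives $\mathrm E^\delta\sqrt{q_j(\omega)}\le\sqrt{n_j}$. By Lemma 3.2, $(q_j(\omega)-n_j)_+$ has norm at most $C\sqrt{n_j}$ in $L^{16}(\mathrm P^\delta)$. Hence $\mathrm E^\delta\Phi_2(\omega)^{16}\le C$.

It follows that $\sum_kk^{-2}(\mathrm E_f^{\delta_k}\Phi_2)^{16}$ is integrable, so $\mathrm E_f^{\delta_k}\Phi_2=O(k^{1/8})$ almost everywhere. Another use of (4.2) completes the proof. □

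So tube averages fail even for a quadratic functional. Derivatives are linear, and we now show that they are recovered. The estimator below is the tube mean itself, whereas [10] uses the best linear estimator.

We need the sampling inequality of [1, Theorem 4.1]. If $b$ is small, $X\subset\Omega$ has fill distance at most $b$, $|\alpha|<\nu$ and $p\in\{2,\infty\}$, then

$$\|D^\alpha u\|_{L^p(\Omega)}\le C\Big(b^{\nu-|\alpha|+d/p}\|u\|_{H^\tau(\Omega)}+b^{-|\alpha|}\sup_X|u|\Big).\tag{4.3}$$

(Apply the cited result to a maximal $b$-separated subset of $X$.)

**THEOREM 4.2.** *Let $K$ be a Sobolev kernel and $|\alpha|<\nu$.*

*(i) For each $x\in\Omega$ and $\mathbb P_K$-almost every $f$, we have $\mathrm E_f^\delta|D^\alpha\omega(x)-D^\alpha f(x)|\to0$ as $\delta\to0$.*

*(ii) Let $|\alpha|<\beta\le\nu$, and let $f$ be the restriction of a function in $C^\beta(\mathbb R^d)$. Let $X\subset\Omega$ have fill distance at most $\delta^{1/\beta}$, and let $|f^\delta-f|\le\delta$ on $X$. Let $s$ be the mean of $\mathbb P_K$ conditioned on $\sup_X|\omega-f^\delta|\le2\delta$. Then, for small $\delta$,*

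$$\|D^\alpha s-D^\alpha f\|_{L^2(\Omega)}\le C\delta^{1-|\alpha|/\beta},$$

*where $C$ is independent of $X$, $\delta$ and the noise.*

*Proof.* (i) Use (4.3) with $p=\infty$, $X=\Omega$ and $b=\delta_k^{1/\nu}=k^{-1/d}$. The Hahn–Banach theorem gives $r_k\in H$ and $\xi_k\in C(\Omega)^*$ with

$$D^\alpha u(x)=\langle r_k,u\rangle+\xi_k(u)\quad(u\in H),\qquad|r_k|+\delta_k\|\xi_k\|\le Ck^{-(\nu-|\alpha|)/d}.$$

Measurable linear functionals that agree on $H$ agree almost everywhere, so $D^\alpha\omega(x)=\hat r_k(\omega)+\xi_k(\omega)$ almost surely. By (4.2), for $\delta_{k+1}\le\delta\le\delta_k$,

$$\mathrm E_f^\delta|D^\alpha\omega(x)-D^\alpha f(x)|\le\delta_k\|\xi_k\|+|\hat r_k(f)|+C_f\,\mathrm E_f^{\delta_k}|\hat r_k(\omega)| .$$

By symmetry and Lemma 3.2, the $p$th moments of $|\hat r_k(f)|$ and $\mathrm E_f^{\delta_k}|\hat r_k|$ are at most $C_p|r_k|^p$. These bounds are summable for large $p$, so all three terms tend to zero almost everywhere.

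(ii) We bound the mass of the tube in the way familiar from Gaussian process priors [15]. Put $b:=\delta^{1/\beta}$. Mollifying $f$ with a kernel of high order, at a small multiple of the scale $b$, gives $g$ with

$$\|f-g\|_\infty\le\delta/2,\qquad\|D^\alpha(f-g)\|_\infty\le Cb^{\beta-|\alpha|},\qquad\|g\|_{H^\tau(\Omega)}\le Cb^{\beta-\tau}.$$

The tube contains $B(g,\delta/2)$. By (3.2), (G2) and (4.1), the native norm of $s$ satisfies

$$|s|^2\le|g|^2+2\phi(\delta/2)\le Cb^{2\beta-2\tau},$$

because $\beta d/\nu\le d\le2\tau-2\beta$. The tube is closed and convex, so it contains $s$. Thus $\sup_X|s-g|\le4\delta$. Apply (4.3) with $p=2$ to $s-g$, and add the bound for $f-g$. □

The order in (ii) cannot be improved by any method. The functions $\pm\delta\cos(x_1/b)$ are bounded in $C^\beta$, and both are compatible with zero data.

### 4.1. Examples

**Example 1: Brownian motion.** For the Wiener measure, $q_j/n_j$ is the quadratic variation on the $j$th dyadic partition. So

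$$M_J=\Big\{\omega:\sum_{i=1}^{2^j}\big(\omega(i2^{-j})-\omega((i-1)2^{-j})\big)^2\ge1-\eta\ \text{ for all }j\ge J\Big\}.$$

Almost every Brownian path lies in some $M_J$. Yet most paths in a thin tube around it lose a fixed part of their quadratic variation at a time scale comparable to $\delta^2$.

By the small ball estimates collected in [9], Theorem 3.4 also covers Brownian motion in the $L^p$ norms and in the Hölder norms of order below $1/2$. In the uniform norm it covers fractional Brownian motion and the Brownian sheet.

**Example 2: the Gaussian kernel.** The experiments in [10] use the Gaussian kernel on $[-2,2]^d$ with $d=2,3$. Fix the shape parameter and equip $\mathbb P_K$ with the $L^2$ norm. For $d=1$, the eigenvalues satisfy $\lambda_k\ge e^{-Ck\log k}$ for $k\ge2$ [16]. Taking tensor products gives $\lambda_{k^d}\ge e^{-Cdk\log k}$ in dimension $d$.

A finite $L$ would force $\lambda_n\le C2^{-n/L}$, which is impossible when $d\ge2$. By Theorem 3.5, the density theorem fails strongly in this norm for every shape parameter and every $d\ge2$.

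## 5. Conclusions

Averages over shrinking tubes recover derivatives for Sobolev kernels, but this does not follow from a general convergence principle. A point of a typical tube has measurably less variance than a typical point of the measure. As a result, the density theorem fails for the Wiener measure, for all Sobolev kernels, and for every Gaussian measure whose small ball function has finite positive order.

Two questions are not settled here. For Hilbert norms with $L<\infty$, we prove convergence in measure but not almost everywhere. For other norms, Theorem 3.4 leaves out small ball functions of order zero or infinity, including the Gaussian kernel in the uniform norm. Theorem 3.5 suggests that on every Banach space the density theorem requires $\phi(\delta)=O(\log^2(1/\delta))$.
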